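# A Short Proof for Replicable Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit algorithm is $\rho$-replicable if rerunning it with the same seed on new outcomes reproduces all of its comparisons with probability at least $1-\rho$. Deb et al. (2026) proved that this is compatible with regret $\widetilde{\mathcal O}(\gamma^8K^4H_{\mathrm p}/\rho^2)$ under $\gamma$-relaxed stochastic transitivity, and $\widetilde{\mathcal O}(K^2H_{\mathrm p}/\rho^2)$ under strong transitivity. Both results assume the stochastic triangle inequality, and $H_{\mathrm p}$ is the sum of the inverse gaps. We give one short, elementary proof of both guarantees. It uses a simpler algorithm, in which a champion meets the other active arms one at a time. The resulting bound, $\mathcal O(\gamma^2K^2H_{\mathrm p}\log^2T/\rho^2)$, also answers their question of whether a $K^2/\rho^2$ overhead is possible for $\gamma>1$.

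## 1 Introduction

Pairwise comparisons are a common form of feedback when numerical ratings are hard to obtain. In the dueling bandit problem (Yue et al., 2012), a learner repeatedly picks two of $K$ arms, sees which one wins a noisy comparison, and incurs regret relative to the best arm. Its choices depend on the noise, so repeating the experiment usually changes which pairs are compared.

Replicability (Impagliazzo et al., 2022) asks that two runs with a common seed behave identically on independent data. For bandits with numerical rewards, it was studied by Esfandiari et al. (2023) and Komiyama et al. (2024), and Deb and Banerjee (2026) determined its worst-case cost in $K$ up to logarithms. Deb et al. (2026) brought the requirement to dueling bandits. Their main results, Theorems 3.2 and 3.4, rest on two variants of Beat-the-Mean (Yue and Joachims, 2011). The first proof uses ten lemmas and the second uses thirteen more. We know of no other proof of either guarantee.

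**Table 1.** Expected regret of $\rho$-replicable algorithms. $H_{\mathrm r}$ and $H_{\mathrm p}$ are the sums of inverse reward gaps and inverse preference gaps. The dueling rows require ordered arms and the triangle inequality.

| Work | Setting | Approach | Regret |
|---|---|---|---|
| Esfandiari et al. (2023) | Rewards | Batched elimination | $\widetilde{\mathcal O}(K^2H_{\mathrm r}/\rho^2)$ |
| Deb and Banerjee (2026) | Rewards | Joint elimination | $\widetilde{\mathcal O}(KH_{\mathrm r}/\rho^2)$ |
| Deb et al. (2026) | Dueling, $\gamma\ge1$ | RepBTM | $\widetilde{\mathcal O}(\gamma^8K^4H_{\mathrm p}/\rho^2)$ |
| Deb et al. (2026) | Dueling, $\gamma=1$ | RepBTM-SST | $\widetilde{\mathcal O}(K^2H_{\mathrm p}/\rho^2)$ |
| **This paper** | Dueling, $\gamma\ge1$ | Champion and challengers | $\widetilde{\mathcal O}(\gamma^2K^2H_{\mathrm p}/\rho^2)$ |

**Contributions.**

1. **One proof for both regimes.** Theorem 3.2 below follows from one lemma about coin flips and four short steps. The only outside result it uses is Hoeffding's inequality. It implies both finite-arm guarantees of Deb et al. (2026), with their parameter ranges, failure probabilities and logarithmic factors (Corollary 3.3).
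2. **A stronger conclusion.** The factor $\gamma^8K^4$ becomes $\gamma^2K^2$. The algorithm does not need to know $\gamma$, and the preference inequalities are needed only for triples containing the best arm.

The change of algorithm is part of the simplification: we prove that the guarantees are attained, and do not reanalyze RepBTM or RepBTM-SST. The separate result of Deb et al. (2026) on linear preferences is not treated here.

**Challenges and techniques.** Beat-the-Mean scores each arm against the whole active set. These scores move after every elimination, and for $\gamma>1$ the best arm may not have the top score. We estimate only individual entries of the preference matrix, which never move. An arm is discarded only after losing a direct match, so the best arm is safe for every $\gamma$.

The ingredients are known.

- Keeping a candidate until it is beaten goes back to Interleaved Filter (Yue et al., 2012). The closest precursor of one phase of our algorithm is Seq-Eliminate (Falahatgar et al., 2017). From it we take the observation that the candidate only improves, and is nearly optimal once it has met the best arm.
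- Elimination against a candidate also appears in Agarwal et al. (2022), Suk and Agarwal (2023) and Sharma et al. (2026). The last of these carries a reference arm from one scale to the next, as we do. The sum over scales is the usual one for phased elimination (Auer and Ortner, 2010).
- Shared random thresholds come from Impagliazzo et al. (2022) and were used for arm elimination by Esfandiari et al. (2023). See Aamand et al. (2025) for variance-based analyses of such tests. Deb et al. (2026) use the same first-disagreement coupling for RepBTM-SST.

Our contribution is the combination. One pass per scale takes fewer than $K$ decisions, each easy to replicate, and keeps every active arm within $\mathcal O(\gamma)$ times the current scale of the best arm.

## 2 Preliminaries

There are $K\ge2$ arms and a known horizon $T\ge K$. An unknown matrix $P\in[0,1]^{K\times K}$ satisfies $P_{i,j}+P_{j,i}=1$. In round $t$ the learner plays an ordered pair $(i_t,j_t)$, possibly with $i_t=j_t$. Arm $i_t$ then wins with probability $P_{i_t,j_t}$, using randomness independent of the past and of the learner's seed. Put $\epsilon_{i,j}:=P_{i,j}-\frac12$.

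**Best arm and regret.** In the analysis, arm $1$ is the best arm and $\epsilon_i:=\epsilon_{1,i}\in[0,\frac12]$ is the gap of arm $i$. Define

$$
R_T:=\sum_{t=1}^T\frac{\epsilon_{i_t}+\epsilon_{j_t}}2\le\frac T2,
\qquad
H_{\mathrm p}:=\sum_{i=2}^K\frac1{\epsilon_i}.
$$

**Replicability.** We use the notion of Deb et al. (2026).

**Definition 2.1 (Trajectory replicability).** Run an algorithm twice on one instance, with the same random seed and independent comparison randomness. It is *$\rho$-replicable* if, on every instance, the two sequences $(i_t,j_t)_{t\le T}$ coincide with probability at least $1-\rho$.

**Concentration.** Hoeffding's inequality (Hoeffding, 1963) states that the average of $n$ independent Bernoulli variables differs from its mean by more than $\tau$ with probability at most $2e^{-2n\tau^2}$.

## 3 A Replicable Algorithm for Finite Dueling Bandits

**Assumption 3.1 (Strict order).** The arms can be labeled so that $\epsilon_{i,j}>0$ for all $i<j$.

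The analysis uses these labels, so a smaller label means a better arm. The algorithm sees the arms in an arbitrary public order.

**Assumption 3.2 (Relaxed transitivity and triangle inequality at the best arm).** For some $\gamma\ge1$ and all $1<j<k$,

$$
\epsilon_j\le\gamma\,\epsilon_k
\qquad\text{and}\qquad
\epsilon_k\le\epsilon_j+\epsilon_{j,k}.
\tag{1}
$$

Both inequalities are trivial when $j=1$ or $j=k$, so (1) holds whenever $j\le k$.

**Matches and shared thresholds.** Fix an integer $\Lambda\ge1$. A *match* $(c,j)$ at scale $\tau\in\{1,\frac12,\frac14,\dots\}$ plays the pair $(c,j)$ for $n=\Lambda/\tau^2$ consecutive rounds. Let $X$ be the fraction of these rounds won by $c$, minus $\frac12$. The seed supplies a new independent threshold $\theta\sim\mathrm{Unif}[\tau,2\tau]$. The *verdict* is that

- $j$ loses, if $X>\theta$;
- $c$ loses, if $X<-\theta$;
- the match is drawn, otherwise.

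Call the match *accurate* if $|X-\epsilon_{c,j}|\le\tau$.

**Lemma 3.1 (One match).**

(a) A match is inaccurate with probability at most $2e^{-2\Lambda}$.

(b) In an accurate match the better arm does not lose, and a draw implies $|\epsilon_{c,j}|\le3\tau$.

(c) Two copies of a match with a shared threshold and independent outcomes have different verdicts with probability at most $1/\sqrt{2\Lambda}$.

*Proof.* Part (a) is Hoeffding's inequality with $n\tau^2=\Lambda$.

For (b), a loss means $|X|>\theta\ge\tau$, so $X$ has the sign of $\epsilon_{c,j}$. A draw means $|X|\le\theta\le2\tau$, so $|\epsilon_{c,j}|\le3\tau$.

For (c), let $X,X'$ be the two estimates. The verdicts differ only if $\theta$ or $-\theta$ lies between them. These two variables are uniform on disjoint intervals of length $\tau$, so given $X,X'$ this has probability at most $|X-X'|/\tau$. Since $\operatorname{Var}X\le1/(4n)$,

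$$
\mathbb E|X-X'|\le\sqrt{2\operatorname{Var}X}\le\frac{\tau}{\sqrt{2\Lambda}}.\qquad\blacksquare
$$

### 3.1 Relaxed Stochastic Transitivity

**Why a champion?** We would like to test every arm against arm $1$, which is unknown. An arm that has drawn with arm $1$ is a good substitute, and so is any better arm. A single pass through the active set produces such an arm.

**Algorithm and parameters.** For $\rho,\delta\in(0,1)$, set

$$
N:=K\bigl(1+\lfloor\log_2T\rfloor\bigr),\qquad
\Lambda:=\left\lceil\frac{N^2}{\rho^2}+\log\frac1\delta\right\rceil,\qquad
\tau_g:=2^{-g}.
\tag{2}
$$

> **Algorithm 1. RepChamp**
>
> 1. Make all arms active. The first arm in the public order is the *champion* $c$.
> 2. For phases $g=0,1,2,\dots$, as long as at least two arms are active:
>    - Let $W_g$ be the current active set. List its arms other than the current champion in public order. These are the *challengers* of the phase.
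>    - For each challenger $j$ in turn, play a match $(c,j)$ at scale $\tau_g$. Eliminate the loser, if there is one. If $c$ lost, set $c\gets j$.
> 3. Play $(c,c)$ in all remaining rounds.

Play stops after round $T$. A match cut short by the horizon has no verdict.

**Theorem 3.2 (Guarantee for RepChamp).** For all $T\ge K\ge2$ and $\rho,\delta\in(0,1)$, Algorithm 1 is $\rho$-replicable. Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, it never eliminates arm $1$ and

$$
R_T\le648\,\gamma^2\Lambda H_{\mathrm p}.
$$

Hence $\mathbb E[R_T]\le648\gamma^2\Lambda H_{\mathrm p}+\delta T/2$. For $\delta=1/(2T)$ this is $\mathcal O(\gamma^2K^2H_{\mathrm p}\log^2T/\rho^2)$.

*Proof.*

**Step 1: Accuracy.** Each phase has fewer than $K$ matches, and a match of phase $g$ can finish only if $4^g\le T$. So at most $N$ matches finish. The history before a match fixes its pair, its scale and whether it will finish. Applying Lemma 3.1(a) conditionally on this history, the probability that some finished match is inaccurate is at most

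$$
2Ne^{-2\Lambda}\le2Ne^{-2N^2}\delta^2\le\delta.
$$

In Steps 2 and 3, assume that all finished matches are accurate. By Lemma 3.1(b), arm $1$ is never eliminated, and the champion is only ever replaced by a better arm.

**Step 2: Active arms have small gaps.** We claim that in every phase $g$ that starts,

$$
\epsilon_i\le18\gamma\tau_g\qquad\text{for all }i\in W_g.
\tag{3}
$$

For $g\le1$ this holds because $\epsilon_i\le\frac12$. Let $g\ge2$. Every active arm plays in a completed phase, so arm $1$ plays in phase $g-2$. Let $a$ be the champion just after the first such match. Either $a=1$ or $a$ drew with arm $1$, so $\epsilon_a\le3\tau_{g-2}=12\tau_g$. From then on, every champion $c$ satisfies $c\le a$.

Take $i\in W_g$. If $i\le a$, then (1) gives $\epsilon_i\le\gamma\epsilon_a\le12\gamma\tau_g$. If $i>a$, then $i$ survived phase $g-1$ without being or becoming champion. It therefore drew in that phase with a champion $c\le a<i$. By (1) and Lemma 3.1(b),

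$$
\epsilon_i\le\epsilon_c+\epsilon_{c,i}\le\gamma\epsilon_a+3\tau_{g-1}\le18\gamma\tau_g.
$$

**Step 3: Regret.** Phase $g$ has at most $|W_g\setminus\{1\}|$ matches. Each lasts at most $\Lambda4^g$ rounds, so by (3) it costs at most $18\gamma\Lambda2^g$, whether or not it finishes. Also by (3), an arm $i\ge2$ belongs to $W_g$ only if $2^g\le18\gamma/\epsilon_i$. Any final self-comparisons are $(1,1)$ and cost nothing. Therefore

$$
R_T\le18\gamma\Lambda\sum_{i=2}^K\ \sum_{g\ge0:\ 2^g\le18\gamma/\epsilon_i}2^g
\le18\gamma\Lambda\sum_{i=2}^K\frac{36\gamma}{\epsilon_i}
=648\gamma^2\Lambda H_{\mathrm p}.
$$

The bound in expectation follows from $R_T\le T/2$.

**Step 4: Replicability.** The verdicts determine the whole trajectory. In particular, the first $m-1$ verdicts determine the pair, scale and starting round of match $m$, and whether it finishes. Condition on the first $m-1$ matches of both executions, and suppose their verdicts agree. If there is an $m$-th finished match, then both executions play that same match, with a fresh shared threshold and independent outcomes. By Lemma 3.1(c), the first disagreement occurs at match $m$ with probability at most $1/\sqrt{2\Lambda}$. Summing over $m\le N$, the trajectories differ with probability at most $N/\sqrt{2\Lambda}\le\rho$. $\blacksquare$

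### 3.2 Recovering the Guarantees under Relaxed and Strong Transitivity

Both theorems of Deb et al. (2026) assume a strict order. Their Theorem 3.2 further assumes that, for all $i<j<k$,

$$
\max\{\epsilon_{i,j},\epsilon_{j,k}\}\le\gamma\epsilon_{i,k}
\qquad\text{and}\qquad
\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}.
\tag{4}
$$

Their Theorem 3.4 assumes (4) with $\gamma=1$, for $i=1$ only. In both cases, taking $i=1$ gives (1). Parts (a) and (b) below are the conclusions of those two theorems, now for RepChamp.

**Corollary 3.3 (The guarantees of Deb et al.).** Let $T\ge K\ge2$ and let Assumptions 3.1 and 3.2 hold. There is a universal constant $C$ with the following properties.

(a) *Relaxed transitivity.* Let $\rho\in[1/(2T),1)$, $\delta=1/(2T)$ and $M:=K(K+1)(1+\lceil\log_2T\rceil)/2$. Algorithm 1 is $\rho$-replicable, keeps the best arm with probability at least $1-1/(2T)$, and satisfies

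$$
\mathbb E[R_T]\le C\,\frac{\gamma^8M^2}{\rho^2}\log(4MT)\,H_{\mathrm p}+1.
$$

(b) *Strong transitivity.* Let $\gamma=1$, $\rho\in(0,1)$, $0<\delta<\rho/3$ and $\Lambda_{\mathrm S}:=8N^2\log(4N/\delta)/(\rho-\delta)^2$. Algorithm 1 is $\rho$-replicable. With probability at least $1-2\delta$, it keeps the best arm and $R_T\le C\Lambda_{\mathrm S}H_{\mathrm p}$. For $\delta=\min\{\rho/4,1/T\}$, we have $\mathbb E[R_T]=\widetilde{\mathcal O}(K^2H_{\mathrm p}/\rho^2)$.

*Proof.* By (2), $\Lambda\le N^2/\rho^2+\log(1/\delta)+1$. In (a), each of these three terms is at most $M^2\log(4MT)/\rho^2$, because $N\le M$. In (b), each is at most $\Lambda_{\mathrm S}/8$. Both parts now follow from Theorem 3.2 with $C=3\cdot648$. $\blacksquare$

**Remark 3.1 (Source of the simplification).** Each observation enters one verdict about one fixed pair. The proof therefore needs no inequalities between active-set scores, no union bound over subsets of arms, no accounting of retained or deleted samples, and no reference execution. Opponents are not random, so their regret needs no martingale bound. Finally, (3) does not involve the size of the active set. This lets a geometric series replace the rank-sensitive survivor analysis of RepBTM-SST.

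## 4 Conclusion

Both finite-arm guarantees for replicable dueling bandits follow from a random-threshold coin test and the invariant (3). The argument also gives the $K^2/\rho^2$ overhead for every $\gamma\ge1$. Appendix A shows that a change of parameters separates this overhead from the $\log T$ term, another question raised by Deb et al. (2026).

We do not claim that $K^2$ is optimal. With numerical rewards, the worst-case factor is $K$ up to logarithms (Deb and Banerjee, 2026). That upper bound replicates many estimates jointly, whereas our matches are decided one at a time. We leave the optimal dependence on $K$ and $\gamma$ under preference feedback open.

## References

A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, and S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.

A. Agarwal, R. Ghuge, and V. Nagarajan. Batched dueling bandits. *ICML*, 2022. arXiv:2202.10660.

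P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.

R. Deb, A. Saha, U. Ghai, K. Singh, and A. Banerjee. Replicable dueling bandits. arXiv:2610.20908, 2026.

H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas. Replicable bandits. *ICLR*, 2023. arXiv:2210.01898.

M. Falahatgar, Y. Hao, A. Orlitsky, V. Pichapati, and V. Ravindrakumar. Maxing and ranking with few assumptions. *NeurIPS*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

J. Komiyama, S. Ito, Y. Yoshida, and S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.

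M. Sharma, S. Jain, V. Aggarwal, and G. Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.

J. Suk and A. Agarwal. When can we track significant preference shifts in dueling bandits? *NeurIPS*, 2023. arXiv:2302.06595.

Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78:1538–1556, 2012.

Y. Yue and T. Joachims. Beat the mean bandit. *ICML*, 2011.

## Appendix A. Separating the Overhead from the Horizon

This appendix is not needed for Section 3. It gives a dueling counterpart of the separation that Komiyama et al. (2024) obtained for numerical rewards.

**Theorem A.1 (Additive overhead).** In phase $g$ of Algorithm 1, replace $\Lambda$ by

$$
\Lambda_g:=\left\lceil N_g^2/\rho^2+\log T\right\rceil,\qquad N_g:=K(g+1)(g+2).
$$

The resulting algorithm is $\rho$-replicable, and under Assumptions 3.1 and 3.2,

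$$
\mathbb E[R_T]=\mathcal O\!\left(\gamma^2H_{\mathrm p}\log T+\frac{\gamma^2K^2}{\rho^2}\sum_{i=2}^K\frac{\log^4(\gamma/\epsilon_i)}{\epsilon_i}\right).
$$

*Proof.* By Lemma 3.1, a match in phase $g$ is inaccurate with probability at most $1/(TN_g)$, and two copies of it disagree with probability at most $\rho/N_g$. Since $\sum_{g\ge0}K/N_g=1$, the union bounds in Steps 1 and 4 give $1/T$ and $\rho$.

Step 2 is unchanged. In Step 3, arm $i$ is counted only in phases $g\le g_i:=\lfloor\log_2(18\gamma/\epsilon_i)\rfloor$, and $\Lambda_g$ is nondecreasing in $g$. Hence

$$
\mathbb E[R_T]\le648\gamma^2\sum_{i=2}^K\frac{\Lambda_{g_i}}{\epsilon_i}+\frac12.
$$

Finally, $\gamma/\epsilon_i\ge2$ gives $N_{g_i}=\mathcal O(K\log^2(\gamma/\epsilon_i))$, which proves the bound. $\blacksquare$
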